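\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumitem}
\usepackage{theorem}
\theoremstyle{plain} \theorembodyfont{\upshape}
\newtheorem{theorem}{Theorem}
\newtheorem{myDef}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{mycor}{Corollary}
\newtheorem{myassumption}{Assumption}
\def\qed{\hfill $\Box$}
\newcommand{\ox}{\overline{x}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\oS}{\overline{S}}
\newcommand{\uS}{\underline{S}}
\allowdisplaybreaks[1]

\begin{document}
\begin{frontmatter}

\title{Pooling infection data in SIS epidemics: Sharp limits for state dependent distancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang, Gracy, Ishii and Johansson showed that if every subpopulation in a networked susceptible-infected-susceptible (SIS) model scales its contacts by one minus twice its own infection level, then the epidemic settles at a level below half. This paper determines how far the information behind that rule can be coarsened. We let each policymaker observe only the average over a pool of at most $m$ equally large subpopulations, and assume common rates, row-stochastic weights and a small sampling period. For reproduction number $R_0>1$ we find an explicit critical size $m^*\in(2R_0+2,2R_0+3)$. Below it, the epidemic converges to the same equilibrium as without pooling, on every network. Above it, we construct networks with several stable endemic equilibria, and the worst long-run infection level jumps to an explicit value. In particular, convergence holds for all networks and all $R_0$ if and only if $m\le4$, and the long-run level of every subpopulation is always at most half if and only if $m\le7$. Above a second sharp size, there are networks on which almost no trajectory converges. These failures need imbalance: on any connected reciprocal network, pools of any size give convergence once the sampling period is small enough.
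\end{abstract}
\end{frontmatter}

\section{Introduction}
Restrictions against an epidemic are usually decided for a whole province, from one reported figure, although the province consists of communities whose infection levels differ. It is therefore important to know how detailed the reported data must be for a feedback policy to work. We study this question for the networked susceptible-infected-susceptible (SIS) model, in which each agent is a subpopulation and recovery gives no immunity \citep{fall,pare}.

Our starting point is the controller of \cite{wang21}. There, an agent with infection level $x_i$ keeps the fraction $1-2x_i$ of its contacts. Under row-stochastic weights with self-weights above $1/2$, all levels that start below half remain so, and for $R_0>1$ they converge to a unique endemic equilibrium. \cite{wang22} extend the controller to continuous time, unequal rates and other caps. Feedback on the healing rates is treated in \citep{ye} for one virus and in \citep{gracy} for two. In all of these works, every agent knows its own infection level.

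Less is known about feedback from averages. \cite{paarporn} let agents react to neighborhood and global averages. They prove that an endemic equilibrium exists and observe its stability in simulations. Local and global information are compared numerically in \citep{achterberg} and \citep{zunker}; in the latter, a response to national figures lets more regions exceed their hospital capacity. We know of no earlier result that identifies how much aggregation a distancing rule tolerates.

\emph{Contributions:}
We group the agents into pools and apply the rule of \cite{wang21} to the pool averages. The rates are common to all agents, the weights are row-stochastic, and the sampling period is small. For $R_0>1$ and pools of size at most $m$, we find explicit numbers $m^*\le m^{**}$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $m<m^*$, the states converge to the unpooled equilibrium on every network; see Theorem~\ref{th1}.
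\item If $m>m^*$, some networks have several stable endemic equilibria. This gives the exact worst long-run infection level and the limits four and seven; see Theorem~\ref{th2} and Corollary~\ref{cor}.
\item If $m<m^{**}$, the unpooled equilibrium is always locally stable. If $m>m^{**}$, there are networks on which almost no trajectory converges; see Theorem~\ref{th3}.
\item On a connected balanced network, every pooling gives convergence for small enough sampling periods; see Theorem~\ref{th4}.
\end{enumerate}
We do not require self-weights above $1/2$. The limit four remains sharp under that requirement. The other limits are proved sharp only without it.

Theorem~\ref{th1} uses the method of bounding a non-monotone system by a larger monotone one \citep{gouze,enciso}. The bound is made exact by tracking, along with each agent, the average of the rest of its pool. The examples follow the logic of the toggle switch \citep{gardner} and the repressilator \citep{elowitz}. Theorem~\ref{th4} adds a pool term to a logarithmic Lyapunov function of the type used in \citep{guo}.

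\emph{Outline:}
Section~\ref{sec2} sets up the model. Section~\ref{sec3} states the results, Section~\ref{sec4} evaluates them for specific parameters, and Section~\ref{sec5} concludes.

\emph{Notation:}
We write $[n]=\{1,\dots,n\}$ and $\one$ for the all-ones vector. Inequalities between vectors hold entrywise. The Jacobian of a map $\Phi$ is $D\Phi$, and $\|\cdot\|_\infty$ is the maximum norm or the matrix norm it induces.

\section{Problem Formulation}\label{sec2}
\subsection{SIS model with local feedback}
There are $n$ agents with infection rate $\beta>0$ and healing rate $\gamma>0$. Agent $i$ has population $N_i>0$, of which a fraction $x_i(k)$ is infected at time $k$. The entry $a_{ij}\ge0$ of the matrix $A$ measures the exposure of agent $i$ to agent $j$. For a sampling period $\Delta T>0$, put $h=\Delta T\gamma$, $R_0=\beta/\gamma$ and $y_i=\sum_ja_{ij}x_j$. The dynamics are
\begin{equation}\label{sys}
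x_i(k+1)=(1-h)x_i(k)+hR_0b_i(k)(1-x_i(k))y_i(k),
\end{equation}
where $b_i(k)$ is the fraction of contacts that agent $i$ keeps. \cite{wang21} take $b_i=1-2x_i$. For $R_0>1$, their endemic equilibrium is $\ox\one$, where $\ox\in(0,1/2)$ solves
\begin{equation}\label{xbar}
R_0(1-2\ox)(1-\ox)=1.
\end{equation}

\subsection{Problem statement}
Suppose that one policymaker is responsible for several agents and knows only their average infection level. We ask how many agents can be pooled before convergence to $\ox\one$ fails on some network, and how high the level of an agent can then be in the long run.

\subsection{Modified SIS model with regional policymakers}
Partition $[n]$ into \emph{pools}. The \emph{share} of agent $i$ in its pool $P$ is $w_i=N_i/\sum_{j\in P}N_j$. The policymaker of $P$ observes $\mu_P=\sum_{j\in P}w_jx_j$ and sets
\begin{equation}\label{rule}
b_i(k)=1-2\mu_P(k),\qquad i\in P.
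\end{equation}
Pools of one agent give the original rule. We write $r_P=R_0(1-2\mu_P)$, and denote the closed loop \eqref{sys}, \eqref{rule} by $\bx(k+1)=\Phi(\bx(k))$.

\section{Main Results}\label{sec3}
Let $\mathcal D=\{\bx\in(0,1)^n:\mu_P<1/2\text{ for all }P\}$. This set contains $(0,1/2)^n$.

\begin{myassumption}\label{a1}
The graph of $A$ is strongly connected, and $\sum_ja_{ij}=1$ for all $i$.
\end{myassumption}
\begin{myassumption}\label{a2}
$\bx(0)\in\mathcal D$.
\end{myassumption}
\begin{myassumption}\label{a3}
$\Delta T(4\beta+\gamma)<1$, that is, $h(4R_0+1)<1$.
\end{myassumption}
\begin{myassumption}\label{a4}
All shares satisfy $w_i\ge1/m$, where $m>1$ is a real number.
\end{myassumption}
For equal populations, Assumption~\ref{a4} says that no pool has more than $m$ agents.

\begin{myDef}
An \emph{endemic equilibrium} is a fixed point of $\Phi$ in $\mathcal D$. The \emph{long-run level} of a trajectory is $\limsup_{k\to\infty}\max_ix_i(k)$.
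\end{myDef}

Whatever the pools are, the reported figures stay below half.
\begin{lemma}\label{inv}
If $A$ is row-stochastic and Assumption~\ref{a3} holds, then $\Phi(\mathcal D)\subseteq\mathcal D$.
\end{lemma}
\emph{Proof}:
Let $\bx\in\mathcal D$ and $\bx^+=\Phi(\bx)$. Then $x_i^+\ge(1-h)x_i>0$ and $1-x_i^+\ge(1-hR_0)(1-x_i)>0$. Also $\mu_P^+\le\mu_P+hR_0(1-2\mu_P)$, so $1-2\mu_P^+\ge(1-2hR_0)(1-2\mu_P)>0$. \qed

For $R_0>1$, define
\begin{align}
m^*&=\frac{R_0\big(R_0+4+\sqrt{R_0^2+8}\big)}{R_0+1},\label{mstar}\\
\hat x&=\frac{m+2-\sqrt{(m-2)^2+8m/R_0}}{4}.\label{xhat}
\end{align}
Squaring shows that $R_0^2+2<R_0\sqrt{R_0^2+8}<R_0^2+R_0+3$, which is equivalent to
\begin{equation}\label{approx}
2R_0+2<m^*<2R_0+3.
\end{equation}
The number $\hat x$ is the smaller root of $R_0(1-2x/m)(1-x)=1$. It lies strictly between $\ox$ and the uncontrolled level $1-1/R_0$. The four theorems below are proved in the Appendix.

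\begin{theorem}\label{th1}
Let Assumptions \ref{a1}--\ref{a4} hold. If $R_0\le1$, then $\bx(k)\to\mathbf 0$. If $R_0>1$, then the long-run level lies in $(0,\hat x]$, and if moreover $m<m^*$, then $\bx(k)\to\ox\one$.
\end{theorem}
Thus one figure for every $2R_0+2$ agents gives the same limit as full information. Neither $m^*$ nor $\hat x$ can be improved.

\begin{theorem}\label{th2}
Let $R_0>1$, $m>m^*$ and $\delta>0$, and let Assumption~\ref{a3} hold. There is a network with two pools, satisfying Assumptions \ref{a1} and \ref{a4}, that has two exponentially stable endemic equilibria different from $\ox\one$. Each has a component above $\hat x-\delta$ and attracts a nonempty open subset of $(0,1/2)^n$.

The network can be taken to have four agents or, for integer $m$, $2m$ agents of equal population. For each $m>4$ and all $R_0>1$ close enough to $1$, it can also be taken with all $a_{ii}>1/2$.
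\end{theorem}
Hence the supremum of the long-run level over all networks and initial states is $\ox$ for $m<m^*$, and it jumps to $\hat x$ for $m>m^*$. The rule \eqref{rule} does not use $R_0$, so guarantees that hold for every $R_0$ are of particular interest.

\begin{mycor}\label{cor}
Fix $m$, and consider all systems that satisfy Assumptions \ref{a1}--\ref{a4} with $R_0>1$.
\begin{enumerate}[label=(\roman*)]
\item All of them converge to $\ox\one$ if and only if $m\le4$. The same is true among networks with all $a_{ii}>1/2$.
\item All of them have long-run level at most $1/2$ if and only if $m\le7$.
\end{enumerate}
\end{mycor}
\emph{Proof}:
Part (i) follows from \eqref{approx} and Theorems \ref{th1} and \ref{th2}. For (ii), note that $\hat x>1/2$ if and only if $R_0(1-1/m)>2$. By Lemma~\ref{alg} in the Appendix, applied with $m=7$ and $\tau=1/2$, we have $m^*=7$ at $R_0=7/3$ and $m^*>7$ for $R_0>7/3$. Let $m\le7$. Then $\hat x\le1/2$ for $R_0\le7/3$, and the states converge to $\ox\one$ for $R_0>7/3$. If $m>7$, apply Theorem~\ref{th2} with $R_0=7/3$. \qed

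Part (ii) concerns the long run only. Even with pools of two, an agent can exceed half temporarily when $R_0>4$; see the end of the proof of Theorem~\ref{th2}.

Larger pools can prevent convergence altogether. Define
\[
m^{**}=\frac{4(1-\ox)^2}{(1-2\ox)^2}.
\]
\begin{theorem}\label{th3}
Let $R_0>1$, and let Assumption~\ref{a3} hold.
\begin{enumerate}[label=(\roman*)]
\item If $m<m^{**}$, then $\ox\one$ is locally exponentially stable on every network satisfying Assumptions \ref{a1} and \ref{a4}.
\item If $m>m^{**}$, there is such a network on which $\ox\one$ is the only endemic equilibrium and, for almost every $\bx(0)\in\mathcal D$, the trajectory does not converge. For each $m>4$ and all $R_0>1$ close enough to $1$, this occurs with all $a_{ii}>1/2$.
\end{enumerate}
\end{theorem}
Theorems \ref{th1} and \ref{th3} imply $m^*\le m^{**}$. The oscillations in (ii) arise although the reports are exact and have no delay.

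In our examples, some agents infect others far more than they are infected in return. The last theorem shows that some imbalance is necessary. Call the network \emph{balanced} if $\sum_iN_ia_{ij}=N_j$ for all $j$. Under Assumption~\ref{a1}, this includes reciprocal contacts, $N_ia_{ij}=N_ja_{ji}$.

\begin{theorem}\label{th4}
Fix $R_0>1$, a balanced network satisfying Assumption~\ref{a1}, and any partition into pools. For all sufficiently small $h$, the equilibrium $\ox\one$ is asymptotically stable and attracts every point of $\mathcal D$.
\end{theorem}

\section{Numerical Example}\label{sec4}
The following values are computed from the formulas above; no simulation is involved. The level $\hat x$ is evaluated at the smallest integer $m>m^*$.
\begin{center}
\begin{tabular}{c|ccccc}
$R_0$&$m^*$&$m^{**}$&$\ox$&$\hat x$&$1-1/R_0$\\\hline
1.5&5.22&5.38&0.121&0.268&0.333\\
2&6.31&6.85&0.191&0.430&0.500\\
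5&12.29&18.20&0.347&0.773&0.800\\
10&22.17&46.98&0.415&0.892&0.900
\end{tabular}
\end{center}
Take $\beta=5$, $\gamma=1$ and $\Delta T=0.01$, one of the settings of \cite{wang21}. With pools of twelve equal agents, every level tends to $0.347$. With pools of thirteen, the network of Theorem~\ref{th2} holds one agent near $0.773$ permanently, close to its level without any control. Its pool reports only about $0.06$ and keeps $88\%$ of its contacts. This agent infects the other pool, which reports about $0.40$ and keeps $20\%$.

For an example with self-weights above half, take $R_0=1.5$, $m=20$ and $a=0.51$ in the construction in the Appendix. Conditions \eqref{cond} and \eqref{unst} both hold. A ring of two pools then keeps an agent near $0.312$ instead of $0.121$, and a long odd ring oscillates.

\section{Conclusion}\label{sec5}
For common rates, row-stochastic weights and a small sampling period, we have found the pool sizes at which the rule of \cite{wang21} loses global convergence, local stability and its long-run bound of one half. The boundary cases $m=m^*$ and $m=m^{**}$ are not decided here. The exact thresholds for a given $R_0$ within the class $a_{ii}>1/2$ also remain open.

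\section*{Appendix}
Throughout, $R=R_0$ and $w=1/m$. We begin with three lemmas.

\begin{lemma}\citep[Theorem~2]{lee}\label{null}
Let $\mathcal X\subseteq\mathbb R^n$ be open, and let $\Phi:\mathcal X\to\mathcal X$ be $C^1$ with $D\Phi$ invertible everywhere. If $D\Phi$ has an eigenvalue of modulus greater than one at a fixed point, then the initial states whose trajectories converge to that point form a set of measure zero.
\end{lemma}

\begin{lemma}\label{basic}
Let $A$ be row-stochastic, and let Assumption~\ref{a3} hold. Then $\|D\Phi-I\|_\infty<1$ on the closure $\overline{\mathcal D}$. If $A$ is also irreducible, every nonzero fixed point in $\overline{\mathcal D}$ is endemic.
\end{lemma}
\emph{Proof}:
The absolute partial derivatives of $r_P(1-x_i)y_i$ sum to at most $2R+R+R$, so $\|D\Phi-I\|_\infty\le h(4R+1)$. At a fixed point, $x_i=r_P(1-x_i)y_i$, so $x_i\ne1$. If $r_P=0$, then $\bx$ vanishes on $P$, which gives $r_P=R$. Hence all $r_P>0$. Now $x_i=0$ implies $y_i=0$, and irreducibility then gives $\bx=\mathbf0$. \qed

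\begin{lemma}\label{alg}
Let $\tau$ be the positive root of $\chi(t)=2t^2+(m-4)t-2$. For $R>1$, the numbers $m-m^*$ and $m/(2R)-1-\tau$ have the same sign.
\end{lemma}
\emph{Proof}:
If $m\le2R$, both are negative. If $m>2R$, the second has the sign of
\[
2R^2\chi\Big(\frac m{2R}-1\Big)=(1+R)m^2-2R(R+4)m+8R^2.
\]
This quadratic in $m$ is negative at $m=2R$, and its larger root is $m^*$. \qed

\medskip
\textbf{Proof of Theorem \ref{th1}}:
We derive inequalities for the extreme limit values of the states, and then show that these values coincide when $m<m^*$.

\textit{Step 1: Inequalities for the limit values}\\
For $i\in P$, define $s_i$ by $\mu_P=wx_i+(1-w)s_i$. By Assumption~\ref{a4}, $s_i=\sum_{j\in P}\theta_{ij}x_j$ with constants $\theta_{ij}\ge0$ that sum to one. Put
\begin{align*}
B(x,s)&=R\max\{0,\,1-2wx-2(1-w)s\},\\
f(x,s,y)&=(1-h)x+hB(x,s)(1-x)y,\\
g(x,s,y)&=(1-h)s+hB(x,s)(1-s)y.
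\end{align*}
By Lemma~\ref{inv}, $r_P=B(x_i,s_i)$. All agents of $P$ share this factor, so one step of the dynamics gives
\[
x_i^+=f(x_i,s_i,y_i),\qquad s_i^+=g(x_i,s_i,\tilde y_i),
\]
where $\tilde y_i=\sum_j\theta_{ij}(1-x_j)y_j/(1-s_i)$. Both $y_i$ and $\tilde y_i$ are convex combinations of the states. On $[0,1]^3$, since $h(3R+1)\le1$, the function $f$ is nondecreasing in $x,y$ and nonincreasing in $s$. Likewise, $g$ is nondecreasing in $s,y$ and nonincreasing in $x$.

Let $X=\limsup_k\max_ix_i(k)$ and $Y=\liminf_k\min_ix_i(k)$. Define $\oS$ and $\uS$ in the same way from the $s_i$. Monotonicity and continuity give $X\le f(X,\uS,X)$ and three analogous bounds, which read
\begin{align}
X&\le B(X,\uS)(1-X)X,\label{i1}\\
Y&\ge B(Y,\oS)(1-Y)Y,\label{i2}\\
\oS&\le B(Y,\oS)(1-\oS)X,\label{i3}\\
\uS&\ge B(X,\uS)(1-\uS)Y.\label{i4}
\end{align}
If $R\le1$, then \eqref{i1} forces $X=0$. Let $R>1$ from now on. We claim that
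\begin{equation}\label{key}
B(Y,\oS)(1-Y)\le1\le B(X,\uS)(1-X).
\end{equation}
If $Y>0$, the left inequality follows from \eqref{i2}. Suppose that $Y=0$ and $B(0,\oS)>1$. Choose $\delta\in(0,1)$ with $B(\delta,\oS+\delta)(1-\delta)\ge1$, and choose $k_0$ such that $s_i(k)\le\oS+\delta$ for all $i$ and $k\ge k_0$. Let $\eta=\min\{\delta,\min_ix_i(k_0)\}>0$. If $k\ge k_0$ and $\bx(k)\ge\eta\one$, then $x_i(k+1)\ge f(\eta,s_i(k),\eta)\ge\eta$. Thus $Y\ge\eta$, a contradiction.

If $X=0$, then $Y=\oS=0$, and the left inequality gives $R\le1$. Hence $X>0$, and \eqref{i1} gives the right inequality. In particular $B(X,0)(1-X)\ge1$, so $0<X\le\hat x$.

\textit{Step 2: A gap $X>Y$ forces $m\ge m^*$}\\
Suppose that $d=X-Y>0$, and put $t=1-X-Y$. Then $d<1$ and $d\le1-t$. Inserting \eqref{key} into \eqref{i3} and \eqref{i4} gives $\oS\le X/(1+d)$ and $\uS\ge Y/(1-d)$, that is,
\[
1-2\oS\ge\frac t{1+d},\qquad 1-2\uS\le\frac t{1-d}.
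\]
Since $1-2Y=t+d$ and $1-2X=t-d$, \eqref{key} now yields
\begin{equation}\label{G}
G(d)\le2m/R\le G(-d),
\end{equation}
where
\[
G(d)=(1+t+d)\Big(t+d+\frac{(m-1)t}{1+d}\Big).
\]
As $1+t-d=2(1-X)>0$ and $G(-d)>0$, we have $t>0$. Expanding gives
\[
G(-d)-G(d)=2d\Big[\frac{(m-1)t^2}{1-d^2}-(1+2t)\Big],
\]
and hence
\begin{equation}\label{gap}
(m-1)t^2\ge(1+2t)(1-d^2).
\end{equation}
Because $1-d^2\ge t(2-t)$, this implies $(m-1)t\ge(1+2t)(2-t)$, which is $\chi(t)\ge0$. Thus $t\ge\tau$. Using \eqref{gap} twice more,
\begin{align*}
G(d)&=(t+d)(1+t+d)+(m-1)t+\frac{(m-1)t^2}{1+d}\\
&\ge(1+t)^2+mt+d^2\\
&\ge(1+t)^2+mt+1-\frac{(m-1)t^2}{1+2t}=:H(t).
\end{align*}
The function $H$ is increasing for $t>0$, since $t^2/(1+2t)$ has derivative less than $1/2$. From $\chi(\tau)=0$ we get
\[
H(\tau)=(1+\tau)^2+m\tau+(1-\tau)^2=4(1+\tau).
\]
Now \eqref{G} gives $m/(2R)\ge1+\tau$, so $m\ge m^*$ by Lemma~\ref{alg}.

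Therefore $m<m^*$ implies $X=Y=\oS=\uS$. Then \eqref{key} and \eqref{xbar} give $X=\ox$. \qed

\medskip
\textbf{The ring networks.}
Let $m\ge2$ and $a,\varepsilon\in[0,1)$. Take $L\ge2$ identical pools, indexed modulo $L$. Each contains one \emph{leader} with share $w$. Its other agents are \emph{followers}: either one with share $1-w$ or, for integer $m$, $m-1$ with share $w$ each. The rows of $A$ are as follows.
\begin{itemize}
\item A follower in pool $\ell$ puts weight $a$ on itself and $1-a$ on the leader of pool $\ell-1$.
\item A leader puts weight $1-\varepsilon$ on itself and divides $\varepsilon$ equally among the followers in its own pool.
\end{itemize}
For $\varepsilon>0$, Assumptions \ref{a1} and \ref{a4} hold. If also $a>1/2>\varepsilon$, all self-weights exceed $1/2$. We write $z_\ell$ for the state of the leader of pool $\ell$, and $r_\ell$ for the value of $r_P$ in that pool.

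\medskip
\textbf{Proof of Theorem \ref{th2}}:
Take $L=2$. Put $\hat t=1-\hat x$, and let $u_0=(1-1/R)/(2(1-w))\in(0,1)$, so that $B(0,u_0)=1$. We show that the conclusion holds for small $\varepsilon>0$ whenever
\begin{equation}\label{cond}
a<\hat t,\qquad\frac{\chi(\hat t)}{m+2\hat t}>\frac{au_0}{1-a}.
\end{equation}

\textit{Step 1: Choice of $a$}\\
The equation for $\hat x$ can be written in either of the forms
\begin{equation}\label{forms}
\frac mR=\chi(\hat t)+2+2\hat t,\qquad u_0=\frac{\hat x(m+2\hat t)}{2(m-1)}.
\end{equation}
Let $m>m^*$. Lemma~\ref{alg} gives $m/R>2+2\tau$. Since $\chi\le0$ on $[0,\tau]$, the first form gives $\hat t>\tau$. So $\chi(\hat t)>0$, and \eqref{cond} holds with $a=0$.

Next fix $m>4$ and any $a\in(1/2,1)$. As $R\downarrow1$, we have $\hat t\to1$, $u_0\to0$ and $\chi(\hat t)\to m-4>0$. So \eqref{cond} holds for $R$ close to $1$.

\textit{Step 2: A stable equilibrium for $\varepsilon=0$}\\
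The function
\[
E(s)=B(0,s)(1-s)\big(a+(1-a)\hat x/s\big)
\]
decreases from $\infty$ to $0$ on $(0,1]$, strictly while it is positive. Let $u$ solve $E(u)=1$. Define the state $\mathbf p$ as follows. In pool~1, the leader is at $\hat x$ and the followers are at $0$. In pool~2, the leader is at $0$ and the followers are at $u$. This is a fixed point in $\overline{\mathcal D}$, with $r_1=1/\hat t$ and $r_2=B(0,u)$. The second form in \eqref{forms} gives
\[
E(u_0)-1=(1-a)\frac{\chi(\hat t)}{m+2\hat t}-au_0>0.
\]
Hence $u>u_0$ and $r_2<1$.

Order the agents as leader 2, followers of pool 1, leader 1, followers of pool 2. Then $(D\Phi(\mathbf p)-I)/h$ is block triangular. With $y=au+(1-a)\hat x$, its diagonal blocks are
\begin{gather*}
r_2-1,\qquad(a/\hat t-1)I,\qquad-\hat x(r_1+2wR\hat t),\\
-(1+r_2y-au/y)I-2R(1-u)y\,\one\mathbf w^T,
\end{gather*}
where $\mathbf w$ lists the shares of the followers. All their eigenvalues are real and negative. By Lemma~\ref{basic}, the eigenvalues of $D\Phi(\mathbf p)$ therefore lie in $(0,1)$.

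\textit{Step 3: Attraction from below half}\\
Still with $\varepsilon=0$, start from the state $\bx^0$ in which $z_1=1/4$ and all other levels are zero. Leader 2 and the followers of pool 1 remain at zero. Thus $z_1^+=f(z_1,0,z_1)$. This map is nondecreasing, and $z_1^+-z_1$ has the sign of $\hat x-z_1$, so $z_1\to\hat x$. The followers of pool 2 have a common level $s$, with $s^+=g(0,s,as+(1-a)z_1)$. Taking upper and lower limits as in \eqref{i3} and \eqref{i4} gives $\limsup s\le u\le\liminf s$. So the trajectory converges to $\mathbf p$.

By Step 2, in a suitable norm, $\Phi$ is a contraction of a small closed ball around $\mathbf p$ into its interior. This remains true for small $\varepsilon>0$, and the fixed point $\mathbf p_\varepsilon$ tends to $\mathbf p$ as $\varepsilon\to0$. By continuity over finitely many steps, all initial states near $\bx^0$ enter the ball. They include a nonempty open subset of $(0,1/2)^n$. Hence $\mathbf p_\varepsilon\in\overline{\mathcal D}$, and it is endemic by Lemma~\ref{basic}. Exchanging the two pools gives the second equilibrium. \qed

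The convergence $z_1\to\hat x$ in Step 3 does not use \eqref{cond}. For $m=2$ and $R>4$ we have $\hat x>1/2$, so continuity in $\varepsilon$ and $\bx(0)$ gives the temporary excess mentioned after Corollary~\ref{cor}.

\medskip
\textbf{Proof of Theorem \ref{th3}}:
By \eqref{xbar}, $D\Phi(\ox\one)=I+hJ$ with
\begin{equation}\label{J}
J=A-(1+\alpha)I-\kappa C,
\end{equation}
where $\alpha=\ox/(1-\ox)$, $\kappa=2\ox/(1-2\ox)$, and $(C\xi)_i=\sum_{j\in P}w_j\xi_j$ for $i\in P$. Define
\[
q_a(\omega)=\alpha(1-a+\alpha+\kappa)+(1-a)\kappa\big(w+(1-w)\omega\big).
\]
With $t=1-2\ox$, we have $\alpha=(1-t)/(1+t)$ and $\kappa=(1-t)/t$. Hence $\alpha(1+\alpha+\kappa)/\kappa=1-2t^2/(1+t)^2$, and
\begin{equation}\label{q0}
q_0(-1)=2\kappa\,(1/m-1/m^{**}).
\end{equation}

\textit{Step 1: Stability for $m<m^{**}$}\\
Suppose that $(I+hJ)\xi=\Lambda\xi$ with $\xi\ne\mathbf0$ and $|\Lambda|\ge1$. Put $\zeta_i=\sum_j\theta_{ij}\xi_j$, so that $(C\xi)_i=w\xi_i+(1-w)\zeta_i$. Then
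\begin{align*}
\Lambda\xi_i={}&[1-h(1+\alpha+\kappa w)]\xi_i\\
&+h(A\xi)_i-h\kappa(1-w)\zeta_i,\\
\Lambda\zeta_i={}&[1-h(1+\alpha+\kappa(1-w))]\zeta_i\\
&+h\textstyle\sum_j\theta_{ij}(A\xi)_j-h\kappa w\xi_i.
\end{align*}
Both brackets are nonnegative, because $\alpha+\kappa=R\ox(3-4\ox)\le R$. Taking maximum norms gives
\begin{align*}
(\alpha+\kappa w)\|\xi\|_\infty&\le\kappa(1-w)\|\zeta\|_\infty,\\
(1+\alpha+\kappa(1-w))\|\zeta\|_\infty&\le(1+\kappa w)\|\xi\|_\infty.
\end{align*}
Eliminating $\|\zeta\|_\infty$ gives $q_0(-1)\le0$, so $m\ge m^{**}$. This proves (i).

\textit{Step 2: Instability on odd rings}\\
We prove the conclusion of (ii) whenever $m\ge2$ and
\begin{equation}\label{unst}
q_a(-1)<0.
\end{equation}
For $m>m^{**}$, this holds with $a=0$ by \eqref{q0}. As $R\downarrow1$, we have $q_a(-1)/\kappa\to(1-a)(2w-1/2)$. So it also holds for any fixed $m>4$ and $a\in(1/2,1)$ when $R$ is close to $1$.

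Consider the ring with $\varepsilon=0$. Vectors supported on the followers of one pool, with zero weighted sum, are eigenvectors of $J$ with eigenvalue $-(1-a+\alpha)$. A complementary invariant subspace consists of the vectors that are constant on the followers of each pool. On it, the discrete Fourier transform splits $J$ into the blocks
\[
\begin{bmatrix}-\alpha-\kappa w&-\kappa(1-w)\\(1-a)\omega-\kappa w&\ -(1-a+\alpha+\kappa(1-w))\end{bmatrix},
\]
one for each $\omega$ with $\omega^L=1$. Their characteristic polynomials are
\[
\lambda^2+(1-a+2\alpha+\kappa)\lambda+q_a(\omega).
\]
At $\omega=-1$ this polynomial has a positive root. Fix an odd $L$ so large that, for an $L$th root of unity near $-1$, it still has a root with positive real part. The only zero of $q_a$ is real and negative, so it is not an $L$th root of unity, and $J$ is invertible. For small $\varepsilon>0$, the matrix $I+hJ$ still has an eigenvalue of modulus greater than one.

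\textit{Step 3: Uniqueness and non-convergence}\\
Consider any limit of endemic equilibria as $\varepsilon\downarrow0$. Before the limit, $z_\ell>0$ gives $r_\ell(1-z_\ell)(1-\varepsilon)\le1$. So in the limit $r_\ell(1-z_\ell)\le1$, with equality if $z_\ell>0$. The level $s$ of each follower in pool $\ell$ satisfies
\[
s=r_\ell(1-s)\big(as+(1-a)z_{\ell-1}\big).
\]
Let $\overline r=1/(1-\ox)=R(1-2\ox)$. If $r_\ell\ge\overline r$ and $z_{\ell-1}\ge\ox$, then $s\ge\ox$, since otherwise the right side would exceed $s$. The same holds with all inequalities reversed.

Suppose that $z_{\ell-1}\ge\ox$ and $z_\ell>\ox$. Then $r_\ell>\overline r$, so the average of pool $\ell$ exceeds $\ox$. This gives $r_\ell<\overline r$, a contradiction. Thus $z_{\ell-1}\ge\ox$ implies $z_\ell\le\ox$. In the same way, $z_{\ell-1}\le\ox$ implies $z_\ell\ge\ox$. Since $L$ is odd, all $z_\ell$ equal $\ox$. Then $r_\ell=\overline r$, and the followers are at $\ox$ too.

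Hence all endemic equilibria tend to $\ox\one$ as $\varepsilon\downarrow0$. Since $J$ is invertible, the implicit function theorem shows that $\ox\one$ is the only one for small $\varepsilon>0$. By Theorem~\ref{th1} and Lemma~\ref{basic}, a convergent trajectory in $\mathcal D$ must converge to $\ox\one$. By Lemmas \ref{inv}--\ref{basic} and Step 2, this happens only for a null set of initial states. \qed

\medskip
\textbf{Proof of Theorem \ref{th4}}:
Let $\pi_i=N_i/\sum_jN_j$ and $\pi_P=\sum_{i\in P}\pi_i$, so that $\pi^TA=\pi^T$. Put
\[
\psi(\mu)=R(1-2\mu)(1-\mu),\qquad x_u=1-1/R=\ox(3-2\ox).
\]
The function $\psi$ decreases on $[0,1/2]$, and $\psi(\ox)=1$. Let $\mu_0\in(0,1/2)$ solve $\mu_0=x_u\psi(\mu_0)$, and define
\[
K=\{\bx:0<x_i\le x_u,\ \mu_P\le\mu_0\text{ for all }i,P\}.
\]

\textit{Step 1: A compact set containing all limit points}\\
Assumption~\ref{a4} holds for some $m$, so \eqref{key} gives $X\le x_u$. Next,
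\[
\mu_P^+\le(1-h)\mu_P+h\psi(\mu_P)\max_ix_i,
\]
and the right side is nondecreasing in $\mu_P$. Hence $\limsup\mu_P\le\mu_0$. So eventually $r_P(1-x_i)\ge c:=(1-2\mu_0)/2$, and
\begin{equation}\label{low}
\bx(k+1)\ge\big((1-h)I+hcA\big)\bx(k).
\end{equation}
There is $\delta>0$, independent of $h$, such that $\pi^T\bx\le\delta$ implies $r_P(1-x_i)\ge(1+R)/2$ for all $i$. In that case $\pi^T\bx$ grows by a factor of at least $1+h(R-1)/2$. It never falls by more than half in one step, so $\liminf\pi^T\bx\ge\delta/2$.

As $h\to0$, the $\lceil1/h\rceil$th power of the matrix in \eqref{low} tends to $\exp(cA-I)$, whose entries are positive. Thus there is $\eta>0$ such that, for all small $h$, every limit point of every trajectory lies in the compact set $K_\eta=\{\bx\in K:\bx\ge\eta\one\}$.

\textit{Step 2: A Lyapunov function in continuous time}\\
Within a pool $P$, write $\mu=\mu_P$ and $\psi=\psi(\mu)$, and let $\langle\cdot\rangle$ denote the average with weights $w_i$. Put $\sigma_i=(1-x_i)/(1-\mu)$, so that $0<\sigma_i<2$ and $\langle\sigma\rangle=1$. The map $\Phi$ is the Euler step of size $h$ for
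\begin{equation}\label{ode}
\dot x_i=\psi\sigma_iy_i-x_i.
\end{equation}
The set $K$ is forward invariant for \eqref{ode}: on $K$ we have $\dot x_i\ge-x_i$, while $\dot x_i\le0$ at $x_i=x_u$ and $\dot\mu\le0$ at $\mu=\mu_0$. The function
\[
V(\bx)=\sum_P\pi_P\int_{\ox}^{\mu_P}\frac{ds}{\psi(s)}-\ox\sum_i\pi_i\ln x_i
\]
has compact sublevel sets in $K$. With $Q_i=\psi\sigma_i+(1-\sigma_i)x_i/\ox$, differentiation gives
\[
\dot V=\sum_P\pi_P\big[\langle y\rangle-\mu/\psi+\ox\langle1-Qy/x\rangle\big].
\]
We show below that $Q_i>0$ on $K$, and that
\begin{equation}\label{claim}
\ox\langle\ln Q\rangle\ge\mu(1-1/\psi),
\end{equation}
strictly unless $x_i=\ox$ throughout the pool. Balance gives $\sum_i\pi_iy_i=\sum_i\pi_ix_i$ and, by concavity, $\sum_i\pi_i\ln y_i\ge\sum_i\pi_i\ln x_i$. Using $1-s\le-\ln s$, we obtain
\[
\dot V\le\sum_P\pi_P\big[\mu(1-1/\psi)-\ox\langle\ln Q\rangle\big]<0
\]
for $\bx\in K\setminus\{\ox\one\}$. Hence the solutions of \eqref{ode} converge to $\ox\one$, uniformly over initial states in $K_\eta$. It remains to prove the two claims about $Q$.

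\emph{Case 1} $\mu\le\ox$:
Let $\nu=\mu/\ox\le1$. Expanding gives
\begin{multline*}
\ox(1-\mu)\big[Q_i-1-\nu\sigma_i(\psi-1)\big]\\
=(\ox-\mu)(\psi-1)(1-x_i)+(x_i-\mu)(x_i-\ox).
\end{multline*}
The first term on the right is nonnegative, and positive if $\mu<\ox$. The second is nonpositive only for $x_i\in[\mu,\ox]$, where it is at least $-(\ox-\mu)^2/4$. For such $x_i$ the first term is at least $(\ox-\mu)^2$, because $\psi\ge(1-\mu)/(1-\ox)$. Thus
\[
Q_i\ge1+\nu\sigma_i(\psi-1)\ge1,
\]
and the first inequality is strict unless $x_i=\mu=\ox$. Since $\nu\sigma_i/2\le1$, concavity of the logarithm gives
\[
\ln Q_i\ge\tfrac12\nu\sigma_i\ln(2\psi-1)\ge\nu\sigma_i(1-1/\psi).
\]
The last step holds because $\frac12\ln(2\psi-1)$ and $1-1/\psi$ vanish at $\psi=1$ and their derivatives satisfy $1/(2\psi-1)\ge1/\psi^2$. Averaging gives \eqref{claim}.

\emph{Case 2} $\mu>\ox$:
Now $\psi<1$. Put $v_i=1-\sigma_i$ and $\lambda=\mu/(\ox\psi)-1>0$. Substituting $x_i=\mu+(1-\mu)v_i$ gives
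\[
Q_i/\psi=1+\lambda v_i+(1+\lambda)\frac{1-\mu}\mu v_i^2.
\]
On $K$ we have
\[
\lambda\le\frac{x_u}{\ox}-1=2(1-\ox),\qquad v_i\le1-\frac{1-x_u}{1-\ox}=2\ox.
\]
Hence $\lambda v_i\le1$ and $1+\lambda\ge\frac34\lambda^2$. Also $(1-\mu)/\mu>1$, and $e^s\le1+s+\frac34s^2$ for all $s\le1$. Therefore $Q_i\ge\psi e^{\lambda v_i}>0$. Since $\langle v\rangle=0$,
\[
\ox\langle\ln Q\rangle\ge\ox\ln\psi\ge\ox(1-1/\psi)>\mu(1-1/\psi).
\]

\textit{Step 3: Return to discrete time}\\
In the inner product weighted by $\pi$, the matrix $A$ has norm at most one, by Jensen's inequality and balance, and $C$ is positive semidefinite. By \eqref{J}, $\sum_i\pi_i\xi_i(J\xi)_i\le-\alpha\|\xi\|_\pi^2$. So there is an open ball $\mathcal B$ around $\ox\one$, independent of $h$, on which
\[
\|\Phi(\bx)-\ox\one\|_\pi^2\le(1-h\alpha/2)\|\bx-\ox\one\|_\pi^2
\]
for all small $h$.

By Step 2, at some time $t_0$ all solutions of \eqref{ode} starting in $K_\eta$ lie in the concentric ball of half the radius. Euler's method converges uniformly over compact sets of initial states and bounded time intervals. Thus $\Phi^{\lceil t_0/h\rceil}(K_\eta)\subseteq\mathcal B$ for all small $h$. Every trajectory in $\mathcal D$ has a limit point in $K_\eta$, so it enters $\mathcal B$ and converges to $\ox\one$. \qed

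\end{document}
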